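# The Generalization Cost of the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Litman (2026) explains the Edge of Stability through the curvature that gradient descent meets along its own steps, and asks for curvature-aware generalization bounds. We determine what this curvature can certify for convex $G$-Lipschitz losses. Suppose the sharpness is at most $(2-\gamma)/\eta$ on the path and at most $(2+\varepsilon)/\eta$ elsewhere. After an onset period, the worst-case displacement caused by changing one of $n$ examples in a run of $T$ steps is

$$\Theta\Bigl(\eta G\Bigl[\sqrt{\min\{\varepsilon,1\}\,\min\{T,1/\gamma\}}+T/n\Bigr]\Bigr).$$

For $\gamma\le\varepsilon$, the worst-case generalization gap is $G$ times this quantity. A constant margin below $2/\eta$ on the path therefore replaces global smoothness, up to an additive $O(\eta G^2)$. A path bound of exactly $2/\eta$ does not improve the worst-case rate at all: gradient descent can overfit at the full nonsmooth rate while its loss never increases and its sharpness never crosses the threshold. With no global bound, control of the path delays this instability by exactly $\log_2\log_2 n+O(1)$ steps.

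## 1 Introduction

**Curvature along the path.** In full-batch training with learning rate $\eta$, the top Hessian eigenvalue, or *sharpness*, tends to settle near $2/\eta$ (Cohen et al., 2021). Litman (2026) studies this effect through the steps $d_k=w_{k+1}-w_k$ and their effective curvatures $\widetilde r_k$, defined by

$$\|d_k\|^2\,\widetilde r_k\triangleq 2\int_0^1(1-\tau)\,d_k^\top\nabla^2L(w_k+\tau d_k)\,d_k\,d\tau .$$

His forcing theorems rest on the identity

$$\sum_{k<T}\|d_k\|^2\Bigl(\frac2\eta-\widetilde r_k\Bigr)=2\bigl(L(w_0)-L(w_T)\bigr).\tag{1}$$

He also bounds the *strain*, the distance between runs on two datasets, and proposes turning that bound into a generalization bound. The strain bound is exponential in the accumulated excursion of a Hessian spectrum outside $[0,2/\eta]$. That Hessian is averaged *between* two runs, whereas (1) uses the Hessian *along* one run. Only the second can be observed during training. We ask how far it can take us.

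**Prior work.** For convex Lipschitz losses with sharpness at most $2/\eta$ everywhere, the argument of Hardt et al. (2016) bounds the generalization gap by $O(\eta G^2T/n)$. Zhang et al. (2023) give lower bounds of this order without projections. For nonsmooth losses, Bassily et al. (2020) add a term $\eta G^2\sqrt T$. Amir et al. (2021) show that this term is necessary, and Schliserman et al. (2024) and Livni (2024) reduce the dimension required. These last constructions do not control the curvature met along a step. Schliserman et al. (2025) show that flat minima and sharpness-aware algorithms can overfit smooth convex problems. Tuci et al. (2026) relate generalization at the edge to a dimension computed from the dynamics. Mishkin et al. (2024) use smoothness along the path to obtain optimization rates.

**The curvature budget.** We work with the curvature side of (1),

$$V_T\triangleq\eta\sum_{k<T}\|d_k\|^2\,\widetilde r_k=2\sum_{k<T}\|d_k\|^2-2\eta\bigl(L(w_0)-L(w_T)\bigr),\tag{2}$$

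which we call the *curvature budget*. It can be computed from the step lengths and losses of a single run.

**Contributions.** Section 2 bounds the strain and the generalization gap by the budget. Section 3 contains the main result, a matching lower bound in dimension $O(n)$. Section 4 finds when the instability begins, and Section 5 describes the construction. For $G=1$, $T=n$, $\eta=n^{-1/2}$ and fixed $\gamma,\varepsilon\in(0,1]$, the results give the following excess risks for the averaged iterate.

| Sharpness on the path | Sharpness everywhere | Worst-case excess risk |
|---|---|---|
| $\le 2/\eta$ | $\le 2/\eta$ | $O(n^{-1/2})$ (Hardt et al., 2016) |
| $\le(2-\gamma)/\eta$ | unrestricted | $O((\gamma n)^{-1/2})$ |
| $\le 2/\eta$ | $\le(2+\varepsilon)/\eta$ | $\Theta(\sqrt\varepsilon)$ |

## 2 The Curvature Budget

A *problem* consists of a distribution $\mathcal D$, convex $G$-Lipschitz $C^2$ losses $\ell(\cdot,z)$ on $\mathbb R^d$, and a point $w_0$. For a sample $S$ of size $n\ge4$, let $L_S$ be the empirical loss and $L_{\mathcal D}$ the population loss. Gradient descent is $w_{k+1}=w_k-\eta\nabla L_S(w_k)$. Its *path* is the union of the segments $[w_k,w_{k+1}]$ for $k<T$. Primes refer to a sample $S'$ that differs from $S$ in one example. The letters $c,C$ denote positive absolute constants.

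For $\varepsilon\in[0,\infty]$ and $\gamma\in[0,1]$, consider the conditions

$$\nabla^2\ell(w,z)\preceq\frac{2+\varepsilon}{\eta}I\quad\text{for all }w,z,\tag{Global}$$

$$\nabla^2L_S(w)\preceq\frac{2-\gamma}{\eta}I\quad\text{for every }S\text{ and every }w\text{ on its path.}\tag{Path}$$

The first is vacuous when $\varepsilon=\infty$.

**Theorem 2.1 (Stability from the budget).** *Assume (Global), and set $\alpha=\varepsilon/(2+\varepsilon)$, with $\alpha=1$ if $\varepsilon=\infty$. Then*

$$\max_{k\le T}\|w_k-w_k'\|\le\sqrt{\alpha\,(V_T+V_T')}+\frac{4\eta GT}{n}.$$

*For any fixed convex combination $\widehat w$ of the iterates,*

$$\mathbb E\bigl[L_{\mathcal D}(\widehat w)-L_S(\widehat w)\bigr]\le G\sqrt{2\alpha\,\mathbb EV_T}+\frac{4\eta G^2T}{n}.$$

*Proof sketch.* Convexity and co-coercivity give two bounds on the growth of the squared strain. The squared gradient difference enters them with opposite signs and cancels in a weighted sum. See Appendix A.

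Since $V_T\le4\eta^2G^2T$ always holds, the cases $\alpha=0$ and $\alpha=1$ recover the rates of Hardt et al. and Bassily et al. Information about the path gives more.

Let $\mathrm{Str}$ be the supremum of $\|w_T-w'_T\|$, and $\mathrm{Gap}$ the supremum of $\mathbb E[L_{\mathcal D}(w_T)-L_S(w_T)]$, over all problems satisfying (Global) and (Path). Put

$$\bar\varepsilon\triangleq\min\{\varepsilon,1\},\qquad R\triangleq\sqrt{\bar\varepsilon\,\min\{T,1/\gamma\}}+\frac Tn .$$

**Corollary 2.2 (A margin on the path).** *Under (Path), $V_T\le2\eta^2G^2\min\{T,1/\gamma\}$. Hence*

$$\mathrm{Gap}\le G\cdot\mathrm{Str}\le4\eta G^2R .$$

*Proof sketch.* With margin $\gamma$, each unit of budget lowers the squared step length by at least $\gamma/2$. See Appendix A.

## 3 Why the Bound Cannot Be Improved

From now on $\varepsilon>0$. For a sufficiently large absolute constant $C_0$, define the onset time

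$$T_*\triangleq\Bigl\lceil\log_2\log_2n+C_0\Bigl(1+\frac{\log n}{\log(1+\varepsilon)}\Bigr)\Bigr\rceil .$$

**Theorem 3.1 (Matching lower bound).** *Let $\gamma\in[0,1]$, $\varepsilon\in(0,\infty]$ and $T\ge2T_*$. Then*

$$\mathrm{Str}\ge c\,\eta G R .$$

*If $\gamma\le\varepsilon$, then also*

$$\mathrm{Gap}\ge c\,\eta G^2R .$$

*Both bounds are witnessed by $C^\infty$ losses in dimension $O(n)$.*

*Proof sketch.* Proposition 5.1 gives a convex function of three variables on which two almost identical trajectories separate, although both paths respect the sharpness bound. We run $O(n)$ copies, and a codeword determined by the sample selects one trajectory in each. Only unseen examples penalize the resulting displacement. See Appendix C.

The condition $\gamma\le\varepsilon$ covers every $\gamma$ when there is no global bound. In that case the first term of the gap is of order $\eta G^2/\sqrt\gamma$ as the path approaches the edge, until it saturates at $\eta G^2\sqrt T$.

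It also covers every $\varepsilon$ when $\gamma=0$. There the lower bound matches what Theorem 2.1 gives with no assumption on the path. Under the usual tuning, the consequence is a failure to learn.

**Corollary 3.2 (Overfitting without crossing the edge).** *Let $\varepsilon\in(0,1]$, $G=1$, $T=n$, $\eta=n^{-1/2}$ and $\sqrt n\ge T_*$. There is a problem in dimension $O(n)$ that satisfies (Global), satisfies (Path) with $\gamma=0$, and keeps every iterate in the unit ball $\mathcal B$ around $w_0$, such that*

$$\mathbb E L_{\mathcal D}(\widehat w)-\min_{w\in\mathcal B}L_{\mathcal D}(w)\ge c\sqrt\varepsilon$$

*for both $\widehat w=w_T$ and $\widehat w=\frac1T\sum_{k=1}^Tw_k$.*

*Proof sketch.* Compare the output with its expectation, at which the penalty vanishes. See Appendix C.

On this problem $\widetilde r_k\le2/\eta$ at every step, so the training loss never increases. Every Hessian on the path, and every average of such Hessians, has spectrum in $[0,2/\eta]$. Litman's excursions are therefore all zero when measured along a run, and his stability bound has no counterpart that depends only on those excursions.

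The upper bounds in the table follow from Section 2 and the standard optimization error $O(1/(\eta T)+\eta)$ of the averaged iterate.

## 4 The Onset of Overfitting

A global bound limits the strain to exponential growth. A bound on the path alone permits doubly exponential growth, and nothing faster.

**Theorem 4.1 (Onset time).**

*(i) Under (Global), $\|w_T-w_T'\|\le 2\eta GT(1+\varepsilon)^T/n$.*

*(ii) Under (Path), $\|w_T-w'_T\|\le64\,\eta G\,n^{-2^{1-T}}$ whenever the right side is at most $\eta G$.*

*(iii) If $\varepsilon=\infty$ and $T\ge\log_2\log_2n+C$, then $\mathrm{Gap}\ge c\,\eta G^2$ for every $\gamma\in[0,1]$.*

*Proof sketch.* For (ii), apply monotonicity of the gradient at interior points of the two step segments. This bounds the gradient difference by the square root of the strain. Our construction attains this growth. See Appendices A and C.

By (i), the $\log n$ term in $T_*$ is needed for fixed finite $\varepsilon$. For $\varepsilon=\infty$, parts (ii) and (iii) place the transition from $o(\eta G^2)$ to $\Omega(\eta G^2)$ at $\log_2\log_2n+O(1)$.

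## 5 Instability Mechanisms below the Edge

The construction has a clock coordinate $s$, an oscillating coordinate $y$ and a drifting coordinate $m$. One trajectory keeps $y=0$, and the other zigzags around it.

**Amplification between the paths.** The zigzag and the straight path enclose a sequence of triangles. We place curvature above $2/\eta$ strictly inside them. It changes the gradient at the tips of the zigzag, although neither path touches it. Attia and Koren (2021) also place curvature between two trajectories, to destabilize accelerated gradient descent. Here it must in addition avoid every step segment.

**Drift held back by oscillation.** A constant force pushes $m$ forward. The oscillating trajectory reaches a slightly tilted ridge that cancels this force, as in the self-stabilization of Damian et al. (2023), while the other trajectory slides away. Relative to the amplitude, a tilt $\sigma$ supplies a force of order $\bar\varepsilon\sigma$ and causes decay of order $\bar\varepsilon\sigma^2$ per step. Over $M\gtrsim1/\bar\varepsilon$ steps, this allows a displacement of order $\sqrt{\bar\varepsilon M}$.

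For a small absolute constant $a>0$, set

$$h\triangleq\max\{\gamma,\bar\varepsilon\},\qquad\omega\triangleq\bar\varepsilon/8,\qquad\theta\triangleq a\sqrt{\bar\varepsilon/h}.$$

**Proposition 5.1 (Two separating trajectories).** *Let $\eta=1$ and $T=K+M$, where $K\ge3$ and $M\ge0$ are integers with $\gamma(M-1)\le\frac14$. There are a convex $3$-Lipschitz function $F(s,y,m)$ with Lipschitz gradient, a number $\theta_2>0$, and sequences $(v_k^\pm)_{k\le T}$ with the following properties.*

*(i) Both sequences follow gradient descent on $F$ from a common point $v_0$, except that $(0,\theta_2,0)$ is added to $v_2^-$. The common iterate $v_1$ has $(s,y)=(1,0)$ and is the only iterate with $|s-1|\le\frac18$. For $0<\tau\le\frac12$, we have $\theta_2\le\tau$ whenever*

$$K\ge2+\log_2\log_2\frac1\tau+\frac{4\log(1/\tau)}{\log(1+\varepsilon)}.$$

*(ii) Almost everywhere, $\nabla^2F\preceq\operatorname{diag}(1,2+\varepsilon,\frac14)$. On an open neighborhood of both polygonal paths, $\nabla^2F\preceq\operatorname{diag}(1,2-\gamma,\frac14)$. On $\{|s-1|\le\frac18,\ |y|\le1\}$, these bounds also hold for $\nabla^2F+\operatorname{diag}(\omega,\omega,0)$, and $\nabla^2F\succeq\operatorname{diag}(\frac12,\frac12,0)$.*

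*(iii) The $y$-coordinates of $v_K^\pm$ differ by $\theta$. The $m$-coordinate $\Delta_k$ of $v_k^+-v_k^-$ is nonnegative and nondecreasing, and*

$$\Delta_{K+j}=\Delta_K+j\rho\quad(0\le j\le M),\qquad \frac{\omega\theta}{34\sqrt{1+\omega M}}\le\rho\le\frac{\omega\theta}{32\sqrt{1+\omega M}}.$$

*Moreover, $\|v_k^\pm-v_0\|\le K+3+\rho T$.*

*Proof sketch.* The first $K$ steps amplify and the last $M$ steps drift. Slowing the clock supplies the curvature needed for convexity. See Appendix B.

## 6 Conclusion

For convex losses, the curvature sum in Litman's identity controls generalization. The resulting stability rate is optimal in the horizon, the sample size, the margin on the path and the overshoot away from it. A margin $\gamma$ on the path helps only when $\gamma T\gg1$, so the benefit disappears as the path reaches the edge.

**Limitations and future directions.** When $\gamma>\varepsilon$, we match the upper bound for the strain but not for the gap. The unmatched term is then at most $O(\eta G^2)$. The upper bounds need convexity, and the hard problems are not neural networks. It remains to identify structure in network losses that rules out high curvature lying between neighboring runs.

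## A Proofs of the Upper Bounds

Replacing $\ell(w,z)$ by $\eta b^2\ell(w/(\eta b),z)$ turns a problem with unit learning rate into one with learning rate $\eta$. It multiplies distances by $\eta b$, gradients by $b$ and Hessians by $1/\eta$. We therefore take $\eta=1$ in all appendices, and $G=1$ in this one.

Write $L=L_S$, $L'=L_{S'}$ and $\delta_k=w_k-w_k'$. At step $k$, put $g=\nabla L(w_k)$, $g'=\nabla L'(w'_k)$ and $u=g-g'$, so that $\delta_{k+1}=\delta_k-u$. The function $L-L'$ is $(2/n)$-Lipschitz.

**Proof of Theorem 2.1.** Let

$$X=\|\delta_{k+1}\|^2-\|\delta_k\|^2,\qquad Y=\|d_k\|^2\widetilde r_k+\|d'_k\|^2\widetilde r'_k .$$

The first estimate is in the spirit of the a posteriori bounds of Nochetto et al. (2000). Convexity at $w_k$ and $w'_k$, together with Taylor's formula along the two steps, gives

$$L(w'_{k+1})\ge L(w_{k+1})-\tfrac12\|d_k\|^2\widetilde r_k-\langle g,\delta_{k+1}\rangle,$$

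$$L'(w_{k+1})\ge L'(w'_{k+1})-\tfrac12\|d'_k\|^2\widetilde r'_k+\langle g',\delta_{k+1}\rangle .$$

Adding these and using $X=-2\langle u,\delta_{k+1}\rangle-\|u\|^2$ yields

$$X\le Y-\|u\|^2+\tfrac4n\|\delta_{k+1}\|.\tag{3}$$

Suppose $\varepsilon<\infty$. Write $u=u_0+f$, where $u_0=\nabla L(w_k)-\nabla L(w_k')$ and $\|f\|\le2/n$. Co-coercivity gives $\langle u_0,\delta_k\rangle\ge\|u_0\|^2/(2+\varepsilon)$. Hence

$$\|\delta_{k+1}+f\|^2=\|\delta_k-u_0\|^2\le\|\delta_k\|^2+\alpha\|u-f\|^2 .$$

Since $\alpha\|u-f\|^2\le\frac{\alpha}{1-\alpha}\|u\|^2+\|f\|^2$, we obtain

$$X\le\tfrac{\alpha}{1-\alpha}\|u\|^2+\tfrac4n\|\delta_{k+1}\|.\tag{4}$$

Weighting (3) by $\alpha$ and (4) by $1-\alpha$ gives $X\le\alpha Y+\frac4n\|\delta_{k+1}\|$. For $\varepsilon=\infty$, this follows from (3) alone.

Summing over steps, $U=\max_{k\le T}\|\delta_k\|$ satisfies $U^2\le\alpha(V_T+V'_T)+4TU/n$. This proves the first claim.

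For the second, replace one example of $S$ by an independent copy. By exchangeability, the expected gap is at most $\mathbb E\|\widehat w-\widehat w'\|$ (Bousquet and Elisseeff, 2002). Apply the first claim and Jensen's inequality. ∎

**Proof of Corollary 2.2.** Since $\widetilde r_k\le2$ and $\|d_k\|\le1$, we have $V_T\le2T$.

Let $\bar H_k=\int_0^1\nabla^2L(w_k+\tau d_k)\,d\tau$. Then $d_{k+1}=(I-\bar H_k)d_k$ and $0\preceq\bar H_k\preceq(2-\gamma)I$, so

$$\|d_k\|^2-\|d_{k+1}\|^2=d_k^\top\bar H_k(2I-\bar H_k)d_k\ge\gamma\,d_k^\top\bar H_kd_k\ge\tfrac\gamma2\|d_k\|^2\widetilde r_k .$$

Summing gives $\gamma V_T\le2$. Now apply Theorem 2.1 with $\alpha\le\bar\varepsilon$. ∎

**Proof of Theorem 4.1(i) and (ii).** Under (Global), the gradient step is $(1+\varepsilon)$-Lipschitz. Thus $\|\delta_{k+1}\|\le(1+\varepsilon)\|\delta_k\|+2/n$, which proves (i).

For (ii), suppose $\|u\|\ge8/n$ and take $\tau=\|u\|/16\le1$. Applying (Path) to both runs gives

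$$\nabla L(w_k+\tau d_k)-\nabla L(w'_k+\tau d'_k)=u+e,\qquad\|e\|\le4\tau+\tfrac2n\le\tfrac12\|u\| .$$

Monotonicity of $\nabla L$ gives $\langle\delta_k-\tau u,\,u+e\rangle\ge0$. Therefore $\frac32\|\delta_k\|\|u\|\ge\frac\tau2\|u\|^2$, that is, $\|u\|^2\le48\|\delta_k\|$. In all cases,

$$\|\delta_{k+1}\|\le\|\delta_k\|+\max\bigl\{8/n,\ 7\sqrt{\|\delta_k\|}\bigr\}.$$

Let $b_k=64n^{-2^{1-k}}$, an increasing sequence. We have $\|\delta_1\|\le b_1$. If $\|\delta_k\|\le b_k\le1$, then $\|\delta_{k+1}\|\le8\sqrt{b_k}=b_{k+1}$. ∎

## B Construction of the Two Trajectories

This appendix proves Proposition 5.1. We define the pieces of $F$, bound its Hessian, compute the trajectories, and check the curvature along them. The constants $C$ do not depend on $a$, which is chosen last. Hessian bounds are understood almost everywhere.

Set

$$\nu=2-\gamma-2\omega\ge\tfrac34,\qquad\mu=\frac{\bar\varepsilon}{100h},\qquad\sigma=\frac1{4\sqrt{1+\omega M}},\qquad\rho=\frac{\sigma\omega\theta}{8(1+\sigma^2)} .$$

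Then $h\theta^2=a^2\bar\varepsilon$, and $\rho$ lies in the stated range. Let $\operatorname{hub}(t)$ equal $t^2/2$ for $|t|\le1$ and $|t|-\frac12$ otherwise.

**Amplitudes.** Put $\theta_0=\theta_1=0$ and $\theta_K=\theta$. For $k=K-1,\dots,2$, define

$$q_k=\min\{1+\varepsilon/4,\ 2\theta/\theta_{k+1}\},\qquad\theta_k=\theta_{k+1}/q_k,\qquad p_k=q_k\theta_{k+1}.$$

Since $q_k\ge1+\bar\varepsilon/4$,

$$\sum_{k\le K}\theta_k\le5\theta/\bar\varepsilon,\qquad p_k\le2\theta .\tag{5}$$

The ratio $\theta_k/(2\theta)$ equals $\frac12$ at $k=K$. Each backward step either squares it or divides it by $1+\varepsilon/4\ge(1+\varepsilon)^{1/4}$. It is at most $\tau$ after $\log_2\log_2(1/\tau)$ squarings or $4\log(1/\tau)/\log(1+\varepsilon)$ divisions. When $\varepsilon=\infty$, every step is a squaring. This proves the bound on $\theta_2$ in (i).

**The tilted ridge.** Let $\psi$ be the $C^1$ function that vanishes on $(-\infty,\theta/8]$ and satisfies

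$$\psi''=\frac{\omega}{1+\sigma^2}\mathbf 1_{[\theta/8,\,\theta/4]} .$$

Then $0\le\psi'(t)\le\min\{\omega t_+,\rho/\sigma\}$, and $\psi'(t)=\rho/\sigma$ for $t\ge\theta/4$. Define the convex function

$$\Psi(y,m)=\psi(y+\sigma m)+\psi(-y+\sigma m)-\rho m .$$

We have $\nabla^2\Psi\preceq2\omega I$ everywhere. Where $\sigma m<\theta/8$, at most one of the two ridge terms is curved, so $\nabla^2\Psi\preceq\omega I$.

Put $m_k=0$ for $k\ge K$. For $k=K-1,\dots,0$, choose $m_k$ to solve

$$m_{k+1}=m_k+\rho-\sigma\psi'(\theta_k+\sigma m_k).\tag{6}$$

A solution exists because the increment is continuous in $m_k$ and lies in $[0,\rho]$. In particular, $m_k\le0$ for all $k$, and $m_{K-1}\ge-\rho$.

**The clock.** Let $\Lambda$ be the even $C^1$ function supported on $|t|\le1-3\mu$ with

$$-\Lambda'(t)=\min\{1,\ t/\mu,\ (1-3\mu-t)/\mu\}\qquad(0\le t\le1-3\mu).$$

This is a rounded tent. It satisfies $\Lambda(0)=1-4\mu$, $\Lambda'(0)=0$, $|\Lambda'|\le1$, $|\Lambda''|\le1/\mu$ and $\int|\Lambda''|=4$. On its support, $\Lambda(t)\le1-3\mu-|t|$.

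Define even profiles $\chi_1=\frac12\mathbf 1_{[-1/8,1/8]}$ and

$$\chi_k(t)=900\,hp_k^2\bigl(1+|\Lambda''(4q_kt)|\bigr)\mathbf 1_{\{|t|\le1/(4q_k)\}}\qquad(2\le k<K).$$

Let $I_k=\int\chi_k$. For $k\ge2$ we have $I_k=1350\,hp_k\theta_{k+1}$. By (5), $\sum_kI_k\le\frac18+Ca^2\le\frac14$.

Set $s_0=0$, $s_1=1$ and

$$s_{k+1}=s_k+1-\sum_{j<k}I_j-\tfrac12I_k\qquad(1\le k<K).$$

All these increments lie in $[\frac34,1]$.

Define a $C^1$ function $Q$ by $Q(0)=0$, $Q'(0)=-1$ and $Q''(s)=\sum_k\chi_k(s-s_k)$ for $s<s_K-\frac14$. From $s_K-\frac14$ onward, let $Q''=\frac12$ until $Q'$ reaches zero, and let $Q$ be constant afterwards. The translated profiles have disjoint supports, all to the left of $s_K-\frac14$.

Gradient descent on $Q$ from $0$ visits $s_0,\dots,s_K$. Its later iterates $s_k$ increase and stay below $s_K+2$.

**The pockets of high curvature.** For $2\le k<K$, define $\Gamma_k$ by

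$$(1-4\mu)\Gamma_k=q_k+1-\nu-\psi'(\theta_k+\sigma m_k)/\theta_k .\tag{7}$$

Then $0\le\Gamma_k\le\frac{25}{24}(q_k-1+\gamma+2\omega)$. We also have $q_k-1\le hq_k$ and

$$4\mu\Gamma_k\le\frac{\bar\varepsilon}{24h}\Bigl(\frac\varepsilon2+\gamma\Bigr)\le\frac\varepsilon{16}.$$

It follows that

$$\Gamma_k\le3hq_k,\qquad\nu+\Gamma_k\le2+5\varepsilon/16 .\tag{8}$$

Let $\Omega_k$ be continuous and zero on $(-\infty,0]$, with

$$\Omega_k'(t)=\min\bigl\{1,\ \bigl(2-t/(12\theta_{k+1})\bigr)_+\bigr\}\qquad(t>0).$$

Thus $0\le\Omega_k\le18\theta_{k+1}$. Put

$$b_k(s)=\theta_k\Lambda\bigl(4q_k(s-s_k)\bigr),\qquad B_k(s,y)=\Gamma_k\int_0^{b_k(s)}\Omega_k(|y|-\mu\theta_k-t)\,dt .$$

The $k$th *pocket* is the compact set

$$Z_k=\{(s,y):\ s\in\operatorname{supp}b_k,\ \ \mu\theta_k\le|y|\le\mu\theta_k+b_k(s)\}.$$

The function $B_k$ vanishes near $y=0$. With $u=|y|-\mu\theta_k$,

$$\partial_{|y|}B_k=\Gamma_k\bigl[\Omega_k(u)-\Omega_k(u-b_k)\bigr],\qquad\partial_sB_k=\Gamma_kb_k'\,\Omega_k(u-b_k),\tag{9}$$

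so its gradient is Lipschitz.

On $Z_k$ we have $\partial_y^2B_k=\Gamma_k$. Off $Z_k$,

$$0\ge\partial_y^2B_k\ge-\frac{\Gamma_k\theta_k}{12\theta_{k+1}}\ge-\frac14 .$$

Using $|b'_k|\le4\theta_{k+1}$ and $|b''_k|=16p_k|\Lambda''|$, we also get

$$|\partial_s\partial_yB_k|\le12hp_k,\qquad|\partial_s^2B_k|\le hp_k^2\bigl(48+864|\Lambda''|\bigr).\tag{10}$$

For $|y|\ge25\theta$, and hence for $|y|\ge1$, the only nonzero second derivative is $\partial_s^2B_k$.

**The ramp.** Let $J=[\frac\theta8-\frac{\sigma^2\theta}{16},\ \frac\theta4+\frac{\sigma^2\theta}{16}]$. Let $\Phi$ be even and $C^1$, with $\Phi(0)=0$ and

$$\Phi''=2\omega-\omega\mathbf 1_J\quad\text{on }[0,2\theta].$$

Beyond $2\theta$, let $\Phi''=-2\omega$ until $\Phi'$ returns to zero, and let $\Phi$ be constant afterwards. Then $|\Phi'|\le4\omega\theta$, $|\Phi|\le16\omega\theta^2$, and $\Phi$ is constant for $|y|\ge4\theta$.

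Let $\zeta(s)=\sin^2(2\pi(s-s_K+\frac14))$ on $[s_K-\frac14,s_K]$, with $\zeta=0$ before this interval and $\zeta=1$ after it. Then $(\zeta')^2\le16\pi^2(1-\zeta)$ and $|\zeta''|\le C$.

Finally, define

$$F_0(s,y)=Q(s)+\nu\operatorname{hub}(y)+\sum_{k=2}^{K-1}B_k(s,y)+\zeta(s)\Phi(y),\qquad F=F_0+\Psi .$$

The $B_k$ have disjoint supports, so (8) and (9) give $\|\nabla F\|\le\sqrt5+Ca\le3$.

**Convexity and the global bound.** We claim that

$$0\preceq\nabla^2F_0\preceq\operatorname{diag}(1,\Sigma),\qquad
\Sigma=\begin{cases}\nu+\omega+\Gamma_k&\text{on }Z_k,\\ \nu+\omega&\text{off the pockets, if }s<s_K-\frac14\text{ or }|y|\in J,\\ \nu+2\omega&\text{otherwise.}\end{cases}\tag{11}$$

We test the Hessian on a vector $(\xi_1,\xi_2)$ in each range of $s$.

*On the support of $\chi_k(\cdot-s_k)$, for $k\ge2$.* By (10),

$$Q''\ge|\partial_s^2B_k|+4(\partial_s\partial_yB_k)^2 .$$

The mixed term is at least $-4(\partial_s\partial_yB_k)^2\xi_1^2-\frac14\xi_2^2$. For $|y|<1$, the $yy$ entry is at least $\nu-\frac14\ge\frac12$. For $|y|>1$, the mixed and $yy$ entries vanish. This proves positive semidefiniteness.

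For the upper bound, the mixed term is at most $\omega\xi_2^2+144h^2p_k^2\omega^{-1}\xi_1^2$. The total coefficient of $\xi_1^2$ is then at most

$$Chp_k^2/\mu+Ch^2p_k^2/\omega\le Ch^2\theta^2/\bar\varepsilon\le Ca^2\le1 .$$

*On $[s_K-\frac14,s_K]$.* The $ss$ entry is $\frac12+O(a^2)$, and

$$2|\zeta'\Phi'\xi_1\xi_2|\le(1-\zeta)\omega\,\xi_2^2+Ca^2\xi_1^2 .$$

For $|y|<1$, the resulting coefficient of $\xi_2^2$ lies between $\nu-2\omega>0$ and $\nu+\max\{\Phi'',\omega\}$. For $|y|>1$, only the $ss$ entry remains.

*For all other $s$.* The Hessian is diagonal, and (11) is immediate.

Thus $F$ is convex. By (8), $\Sigma+2\omega\le2+\varepsilon$, and $2\omega\le\frac14$. Adding $\nabla^2\Psi\preceq2\omega I$ to (11) gives the global bound in (ii).

**The oscillating trajectory.** Start at $v_0=(0,0,m_0)$. The first two steps lead to $(s_1,0,m_1)$ and $(s_2,0,m_2)$. We claim that, once the perturbation is added,

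$$v_k^-=(s_k,\ (-1)^k\theta_k,\ m_k)\qquad(2\le k\le K).$$

At such a point with $k<K$, equation (9) gives $\partial_sB_k=0$ and $\partial_{|y|}B_k=(1-4\mu)\Gamma_k\theta_k$. By (7), $\partial_{|y|}F=\theta_k+\theta_{k+1}$. The update of $m$ is (6). The claim follows by induction.

Now suppose $s\ge s_K$, $m=0$ and $r=|y|\in[\theta/2,\theta]$. Then $\partial_sF=Q'$, $\partial_mF=0$ and

$$\partial_{|y|}F=(2-\gamma)r-\iota,\qquad \iota=\frac{\omega\theta}8\Bigl(1+\sigma^2-\frac1{1+\sigma^2}\Bigr)\in\Bigl[0,\frac{\omega\theta\sigma^2}4\Bigr].$$

The next amplitude is $|(1-\gamma)r-\iota|$. It is at most $\theta$ and at least $r-\gamma\theta-\iota$.

Over $M-1$ steps the total decrease is at most $\theta/4+\theta/64$. The supposition therefore holds at times $K,\dots,T-1$, and $m=0$ through time $T$.

**The sliding trajectory.** Since $F$ is even in $y$, the sequence $v^+$ keeps $y=0$. There $\partial_sF=Q'$. As long as $\sigma m<\theta/8$, we get

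$$v_k^+=(s_k,\ 0,\ m_0+k\rho).$$

The difference $\Delta_k=m_0+k\rho-m_k$ is nonnegative and nondecreasing, and it grows by $\rho$ per step after time $K$. By (5) and (6), $\Delta_K\le\sigma\omega\sum_k\theta_k\le\sigma\theta$. Consequently,

$$\sigma(m_0+k\rho)\le\sigma\Delta_T\le\sigma^2\theta(1+\omega M)=\theta/16,$$

so the formula for $v_k^+$ holds through time $T$.

On both trajectories, $0\le s\le K+2$, $|y|\le1$ and $0\le m-m_0\le\rho T$. This completes (i) and (iii).

**Curvature along the paths.** The sliding path misses the pockets, and $\nabla^2\Psi=0$ near it. Hence (11) gives the required bound, since $\nu+2\omega=2-\gamma$.

The oscillating path also misses the pockets. On the two segments adjacent to its $k$th iterate, $|dy/ds|\le4\theta_{k+1}$. With $t=4q_k(s-s_k)$, these segments satisfy

$$|y|\ge\theta_k(1-|t|),$$

whereas points of $Z_k$ satisfy $|y|\le\theta_k(1-2\mu-|t|)$. No other segment meets the $s$-range of $Z_k$. By compactness, a neighborhood of the path avoids every pocket.

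Near this path $\nabla^2\Psi\preceq\omega I$, because $m\le0$ on it. If $s<s_K-\frac14$, then $\Sigma+\omega=2-\gamma$, as required.

If $s\ge s_K-\frac14$, then $m\in[-\rho,0]$ on the path, and $\sigma\rho<\sigma^2\theta/16$. So near these points, $\nabla^2\Psi\neq0$ forces $|y|\in J$, where again $\Sigma+\omega=2-\gamma$. Where $\nabla^2\Psi=0$, we have $\Sigma\le2-\gamma$. This proves the path bound.

Finally, on $\{|s-1|\le\frac18,\ |y|\le1\}$ we have $\nabla^2F_0=\operatorname{diag}(\frac12,\nu)$. This is at least $\frac12I$, and it still satisfies (11) after adding $\omega I$. The last assertion of (ii) follows. ∎

## C From Two Trajectories to Overfitting

Storing the sample in the iterate follows Schliserman et al. (2024) and Livni (2024). The penalty below is a smoothed form of the function of Feldman (2016), indexed by a code as in Burla and Livni (2026).

Assume for now that $\varepsilon\ge1/n$. Apply Proposition 5.1 with $K\ge T_*$. For any prescribed absolute $c_1>0$, a large enough $C_0$ ensures $\theta_2\le c_1/n^2$.

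**The code.** Let $\mathcal D$ be uniform on $\{1,\dots,2n\}$. Let $x_S\in\mathbb R^{2n}$ be the vector of empirical frequencies of $S$. The set $\mathcal X$ of such vectors has at most $8^n$ elements, at mutual distances at least $\sqrt2/n$.

There are $N\le Cn$ and vectors $c_\xi\in\{\pm1\}^N$, indexed by $\xi\in\mathcal X$, such that

$$\langle c_\xi,\mathbf 1\rangle=0,\qquad\langle c_\xi,c_{\xi'}\rangle\le N/10\quad(\xi\ne\xi').$$

To obtain them, draw independent sign vectors of length $N/2$, apply Hoeffding's inequality and a union bound, and append to each vector its negative. Put $u_\xi=c_\xi/\sqrt N$.

**The loss.** The parameter is $w=(x,\mathbf s,\mathbf y,\mathbf m)\in\mathbb R^{2n}\times(\mathbb R^N)^3$. Write $w^{(i)}=\sqrt N(\mathbf s_i,\mathbf y_i,\mathbf m_i)$ for its $i$th rescaled block.

Fix a smooth cutoff $\phi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Choose $\varrho=c/n$ with $\varrho\le1/(2n)$ and $\sqrt N\varrho\le\frac18$. Define

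$$W(x,\mathbf s,\mathbf y)=-\theta_2\sum_{\xi\in\mathcal X}\Bigl\langle\frac{\mathbf 1-c_\xi}{2\sqrt N},\,\mathbf y\Bigr\rangle\,\phi\Bigl(\frac{\|(x-\xi,\ \mathbf s-\mathbf 1/\sqrt N,\ \mathbf y)\|}{\varrho}\Bigr).$$

The summands have disjoint supports. For small $c_1$, we therefore have $\|\nabla W\|\le1$ and $\|\nabla^2W\|\le C\theta_2/\varrho\le\omega$.

For each example $z$, define the closed convex set

$$\mathcal K_z=\{\mathbf m:\ \langle u_\xi,\mathbf m\rangle\le\Delta_T/16\ \text{ for all }\xi\in\mathcal X\text{ with }\xi_z=0\}.$$

The loss is

$$\ell(w,z)=2\operatorname{hub}\bigl(\|x\|/2\bigr)-x_z+\frac1N\sum_{i=1}^NF(w^{(i)})+W+\operatorname{hub}\bigl(\operatorname{dist}(\mathbf m,\mathcal K_z)\bigr).\tag{12}$$

We call the last term the *penalty*, and omit it when $M=0$. It is the Moreau envelope of the distance to a convex set, so it is convex and $1$-Lipschitz with $1$-Lipschitz gradient.

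The Hessian of the sum over $i$ is block diagonal, with blocks $\nabla^2F(w^{(i)})$. On the support of $W$, the first term has Hessian $\frac12I$, and every block lies in $\{|s-1|\le\frac18,\ |y|\le1\}$. Proposition 5.1(ii) thus absorbs $\nabla^2W$ from above and below. It follows that $\ell$ is convex and $7$-Lipschitz and satisfies (Global).

**The run.** Start from $x=0$ and $w^{(i)}=v_0$, and ignore the penalty for the moment.

The first step gives $x=x_S$ and $w^{(i)}=v_1$. At this point, $-\nabla W$ adds $(0,\theta_2,0)$ to exactly those blocks in which $c_{x_S}$ equals $-1$. No other iterate meets the support of $W$. Hence each block follows $v^+$ or $v^-$ according to its sign. At time $k$,

$$x=(2-2^{1-k})\,x_S,\qquad\mathbf m\in\tfrac12\Delta_k\,u_{x_S}+\mathbb R\mathbf 1.\tag{13}$$

Suppose $M\ge1$ and $z\in S$. Every $\xi$ with $\xi_z=0$ differs from $x_S$, so $\langle u_\xi,\mathbf m\rangle\le\Delta_T/20$ along the whole path. The empirical penalty therefore vanishes near the path, and (13) describes the actual run. Proposition 5.1(ii) now gives (Path).

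If $z\notin S$, the constraint with $\xi=x_S$ shows that $\operatorname{dist}(\mathbf m,\mathcal K_z)\ge7\Delta_T/16$ at time $T$. At least half of the examples are absent from $S$. The linear term contributes a nonnegative multiple of $\|x_S\|^2-\frac1{2n}\ge0$ to the gap. Thus, for every sample and $M\ge1$,

$$L_{\mathcal D}(w_T)-L_S(w_T)\ge\tfrac12\operatorname{hub}(7\Delta_T/16).\tag{14}$$

Distinct codewords differ in at least $9N/20$ positions. So for any $M\ge0$ and $x_S\ne x_{S'}$,

$$\|w_T-w'_T\|\ge\tfrac23\|v_T^+-v_T^-\| .\tag{15}$$

**Smoothing.** Convolve each loss with the same smooth probability density supported in a small ball. This preserves convexity, the Lipschitz bound and (Global).

As the radius tends to zero, the losses and their gradients converge uniformly. There are finitely many samples and steps, so all iterates converge. The path bound held on open neighborhoods of the compact paths, so (Path) persists for a small enough radius. The lower bounds change by an arbitrarily small amount.

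It therefore suffices to prove the remaining claims for (12), and then rescale as in Appendix A with $b=G/7$.

**Proof of Theorem 3.1.** The linear loss $\ell(x,z)=-x_z$ satisfies both curvature conditions. Its strain is $\sqrt2\,T/n$ and its expected gap is $(1-\frac1{2n})T/n$. It remains to obtain the square-root term of $R$.

Note that $T\ge T_*\ge1/\bar\varepsilon$. If $\varepsilon<1/n$, then $\sqrt{\varepsilon T}\le\varepsilon T\le T/n$, and the linear loss suffices. So assume $\varepsilon\ge1/n$.

If $\gamma>\varepsilon$, take $K=T$ and $M=0$. By (15), the strain is at least $\frac23\theta=\frac23a\sqrt{\varepsilon/\gamma}$.

If $\gamma\le\varepsilon$, then $\theta=a$. Take

$$M=\bigl\lceil\tfrac14\min\{T,1/\gamma\}\bigr\rceil,\qquad K=T-M\ge T/2\ge T_* .$$

Then $\gamma(M-1)\le\frac14$ and $\omega M\ge\frac1{32}$. Proposition 5.1(iii) gives

$$\Delta_T\ge\rho M\ge c\sqrt{\bar\varepsilon\min\{T,1/\gamma\}}\ge c .$$

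Since $\Delta_T$ is bounded below by an absolute constant, $\operatorname{hub}(7\Delta_T/16)\ge c\Delta_T$. Equations (14) and (15) finish the proof. ∎

**Proof of Theorem 4.1(iii).** For $\varepsilon=\infty$, we have $T_*=\log_2\log_2n+O(1)$, $\theta=a$ and $\omega=\frac18$. Take $K=T-1\ge T_*$ and $M=1$. Then $\Delta_T\ge\rho\ge c$, and (14) applies. ∎

**Proof of Corollary 3.2.** Take $\gamma=0$, $K=T_*$ and $M=n-K\ge n/2$. The hypothesis $\sqrt n\ge T_*\ge1/\varepsilon$ gives $\varepsilon\ge1/n$ and $\Delta_T\ge c\sqrt{\varepsilon n}\ge c$.

The iterates stay within distance $K+5+\rho n\le4\sqrt n$ of the start. Rescaling multiplies distances by $1/(7\sqrt n)$, which places them in the interior of $\mathcal B$.

Since $\Delta_{K+j}\ge(j/M)\Delta_T$, the average of $\Delta_1,\dots,\Delta_T$ is at least $\Delta_T/4$. By (13), the $\mathbf m$-component of either output is at distance at least $\Delta_T/16$ from $\mathcal K_z$ for every $z\notin S$. Its population penalty is therefore at least $c\Delta_T$.

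Let $w^\circ=\mathbb E\widehat w$, which lies in $\mathcal B$ after rescaling. For each $\xi\in\mathcal X$,

$$\Pr[x_S=\xi]\le\frac{n!}{(2n)^n}\le\frac1{40},\qquad\text{so}\qquad\langle u_\xi,\mathbf m^\circ\rangle\le\frac{\Delta_T}2\Bigl(\frac1{10}+\frac1{40}\Bigr)=\frac{\Delta_T}{16}.$$

Thus every penalty vanishes at $w^\circ$. The rest of $L_{\mathcal D}$ is convex, so Jensen's inequality gives

$$\mathbb EL_{\mathcal D}(\widehat w)-L_{\mathcal D}(w^\circ)\ge c\Delta_T\ge c\sqrt{\varepsilon n}.$$

Rescaling multiplies losses by $1/(49\sqrt n)$, which proves the claim. ∎
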